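# TILT STABILITY VERSUS HIDDEN CONVEXITY IN NONLINEAR PROGRAMMING UNDER MANGASARIAN–FROMOVITZ CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

We ask when a nonlinear program with $C^2$ data and inequality constraints becomes, near a tilt-stable minimizer, a convex program with strongly convex objective after a change of variables and a rescaling of its functions. Under the Mangasarian–Fromovitz Constraint Qualification, we characterize this property by a pointbased second-order condition with matrix-valued Lagrange multipliers. The classical Strong Second-Order Sufficient Condition is the rank-one part of the new condition. The two agree if the multiplier set is a simplex, and we determine all the numbers of variables and active constraints for which they can differ. Finally, we exhibit a three-dimensional program satisfying the classical condition and the Constant Rank Constraint Qualification whose functions cannot be made simultaneously quasiconvex by any local homeomorphism.

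*Keywords:* variational analysis, tilt stability, hidden convexity, matrix multipliers, second-order conditions

*Classification:* 90C30, 90C31, 90C26

## 1. INTRODUCTION

Strongly convex programs are the model of stable behavior in optimization, and much of second-order variational analysis aims at finding the same behavior in nonconvex problems. A central notion of this kind is *tilt stability*, due to Poliquin and Rockafellar [15]. For nonlinear programs (NLP) satisfying the *Linear Independence Constraint Qualification* (LICQ), it is equivalent to the *Strong Second-Order Sufficient Condition* (SSOSC) [14]. Mordukhovich and Outrata [13] replaced LICQ by the *Mangasarian–Fromovitz* and *Constant Rank* Constraint Qualifications (MFCQ and CRCQ). They proved that SSOSC still implies tilt stability, which in turn implies a calmness property of the perturbed optimality system.

Later work showed that SSOSC is not necessary in this setting [12], that it remains sufficient without CRCQ [5], and that tilt stability has pointbased characterizations under constant rank assumptions [6, 8]. Under MFCQ alone, no pointbased second-order characterization exists [8].

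Among these properties SSOSC is the strongest. With MFCQ it gives Kojima's strong stability [10], and with CRCQ added it gives piecewise smooth dependence of the solution on smooth perturbations [16]. Such a program behaves like a strongly convex one. This suggests the question studied here: *is it a strongly convex program written in the wrong coordinates?*

Convexity up to transformations of domain and range is a classical subject [2, 3]. So is convexity with respect to a Riemannian metric [17]; see [21] for recent criteria concerning a single function. Under LICQ the constraints can serve as coordinates, as in the normal forms of [9], and a positive answer is to be expected. Rockafellar [20] found a different hidden convexity, that of the augmented Lagrangian. These results do not say when *one* transformation convexifies an objective together with constraints whose gradients are dependent, and we know of no earlier answer to that question.

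Assuming MFCQ at a stationary point, with $n$ variables and $s$ active inequality constraints, we prove the following.

- Convexifiability is equivalent to a pointbased condition involving *matrix multipliers*, and also to the solvability of a system of linear matrix inequalities.
- SSOSC is necessary for convexifiability, and it is sufficient if the multiplier set is a simplex. For prescribed active gradients of rank at most $n-2$, no other shape of this set guarantees sufficiency.
- Nonconvexifiable programs satisfying SSOSC exist exactly when $n\ge3$, $s\ge4$, and $n+s\ge8$. Under CRCQ they exist exactly when $n\ge3$ and $s\ge5$.
- For one program with $(n,s)=(3,5)$ satisfying CRCQ and SSOSC, no homeomorphism makes all the functions quasiconvex near the minimizer.

Section 2 introduces convexifiability and matrix multipliers. Section 3 proves the characterization and compares it with SSOSC. Section 4 contains the examples and the topological obstruction, and Section 5 lists open questions.

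## 2. BASIC CONSTRUCTIONS AND PRELIMINARIES

We consider the program

$$\text{minimize } f_0(x)\quad\text{subject to}\quad q_i(x)\le0,\quad i=1,\dots,s,\tag{2.1}$$

where $x\in\mathbb R^n$ and the data are $C^2$ around the reference point $\bar x=0$. Let $\Gamma$ be the feasible set, $\delta_\Gamma$ its indicator function, and $f:=f_0+\delta_\Gamma$. We discard inactive constraints, put $q_0:=f_0$, and assume that $q_i(0)=0$ for all $i$. Denote

$$a_i:=\nabla q_i(0),\qquad H_i:=\nabla^2q_i(0),\qquad i=0,\dots,s.$$

Two *standing assumptions* are made throughout the paper. The first is MFCQ: there is $d$ with $\langle a_i,d\rangle<0$ for $i=1,\dots,s$. The second is stationarity, i.e., the polytope

$$\Lambda:=\Big\{\lambda\in\mathbb R^s_+\ \Big|\ a_0+\sum_{i=1}^s\lambda_ia_i=0\Big\}$$

is nonempty. For $\lambda\in\Lambda$ we set $\lambda_0:=1$. The critical cone is then

$$\mathcal K=\{w\mid\langle a_i,w\rangle\le0,\ i=0,\dots,s\}.$$

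CRCQ means that each subfamily of $\nabla q_1,\dots,\nabla q_s$ has constant rank near $0$. SSOSC means that

$$\sum_{i=0}^s\lambda_i\langle w,H_iw\rangle>0\quad\text{whenever }\lambda\in\Lambda,\ w\ne0,\ \lambda_i\langle a_i,w\rangle=0\ \ (i=1,\dots,s).\tag{2.2}$$

The origin is *tilt-stable* if, for some $\varrho>0$, the mapping $p\mapsto\operatorname{argmin}_{\|x\|\le\varrho}[f(x)-\langle p,x\rangle]$ is single-valued and Lipschitzian near $p=0$ and vanishes at $p=0$.

A *chart* is a homeomorphism $\varphi$ between two neighborhoods of $0\in\mathbb R^n$ with $\varphi(0)=0$. A *scaling* is a $C^2$ function $\theta$ of one variable with $\theta(0)=0$ and $\theta'(0)>0$. Since positive factors do not affect convexity, we always normalize $\theta'(0)=1$.

**Definition 2.1. (convexifiability)** A chart $\varphi$ *convexifies* (2.1) if there are scalings $\theta_0,\dots,\theta_s$ such that the functions

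$$F_i:=\theta_i\circ q_i\circ\varphi,\qquad i=0,\dots,s,$$

are convex on a ball around $0$ and $F_0$ is strongly convex there. The latter means that $F_0-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma>0$. The program is CONVEXIFIABLE if some $C^2$ diffeomorphism convexifies it.

Let $\mathbb S^n$ be the space of symmetric matrices with the trace inner product, and let $\mathbb S^n_+$ be the positive semidefinite cone.

**Definition 2.2. (matrix multipliers)** A tuple $X=(X_0,\dots,X_s)\in(\mathbb S^n_+)^{s+1}$ is a MATRIX MULTIPLIER if

$$\sum_{i=0}^s\langle a_i,z\rangle X_i=0\ \text{ for all }z\in\mathbb R^n,\qquad X_ia_i=0\ \text{ for }i=1,\dots,s.\tag{2.3}$$

The *Matrix Second-Order Sufficient Condition* (MSOSC) holds if

$$\mathcal H(X):=\sum_{i=0}^s\langle H_i,X_i\rangle>0\quad\text{for every matrix multiplier }X\ne0.$$

Two consequences of (2.3) will be used repeatedly. Take a coordinate vector $z=e_k$, apply the resulting matrix to $e_k$, and sum over $k$. This gives $\sum_iX_ia_i=0$, so $X_0a_0=0$ as well. Taking $z=d$ gives

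$$\langle a_0,d\rangle X_0=\sum_{i=1}^s|\langle a_i,d\rangle|\,X_i.\tag{2.4}$$

Hence $\ker X_0\subset\ker X_i$ for all $i$. In particular, $X\neq0$ implies $X_0\ne0$.

Each pair $(\lambda,w)$ in (2.2) produces the matrix multiplier $(\lambda_iww^T)_{i=0}^s$, which we call *elementary*. SSOSC says precisely that $\mathcal H$ is positive on elementary multipliers. Thus MSOSC implies SSOSC.

We also need a result on tensor products of cones. A closed convex cone in a finite-dimensional space is *proper* if it is pointed and spans the space, and it is *simplicial* if it is generated by a basis.

**Theorem 2.3. (entangleability of cones, [1, Theorem A])** Let $C_1\subset V_1$ and $C_2\subset V_2$ be proper cones, neither of them simplicial. Then some $X\in V_1\otimes V_2$ satisfies $(\ell_1\otimes\ell_2)(X)\ge0$ for all linear functionals $\ell_j$ nonnegative on $C_j$, $j=1,2$, but is not a sum of tensors $x_1\otimes x_2$ with $x_j\in C_j$.

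## 3. NECESSARY AND SUFFICIENT CONDITIONS FOR CONVEXIFIABILITY IN NLP

We first show that a trivial critical cone forces some regularity on every convexifying chart.

**Lemma 3.1. (automatic differentiability)** If $\mathcal K=\{0\}$, then every chart convexifying (2.1) is differentiable at $0$.

*Proof.* Since $\mathcal K=\{0\}$, the vectors $a_0,\dots,a_s$ positively span $\mathbb R^n$. Hence $\max_i\langle a_i,x\rangle\ge c\|x\|$ for some $c>0$, and $\sum_i\mu_ia_i=0$ for some $\mu_i>0$. We have

$$F_i(y)=\langle a_i,\varphi(y)\rangle+O(\|\varphi(y)\|^2),$$

so $\max_iF_i(y)\ge\frac c2\|\varphi(y)\|$ near $0$. Finite convex functions are locally Lipschitzian. Therefore $\varphi(y)=O(\|y\|)$, and consequently $\sum_i\mu_iF_i(y)=O(\|y\|^2)$.

Pick $v_i\in\partial F_i(0)$. Then $\sum_i\mu_iv_i$ is a subgradient of the last sum at $0$, so it vanishes. The nonnegative functions $\mu_i(F_i(y)-\langle v_i,y\rangle)$ thus add up to $O(\|y\|^2)$. It follows that $\langle a_i,\varphi(y)\rangle=\langle v_i,y\rangle+O(\|y\|^2)$ for each $i$. As the $a_i$ span $\mathbb R^n$, the lemma follows. □

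The next theorem is our main characterization. Given $G_1,\dots,G_n\in\mathbb S^n$, write $G(a):=\sum_k\langle a,e_k\rangle G_k$.

**Theorem 3.2. (convexifiability via matrix multipliers under MFCQ)** The following assertions are equivalent:

(a) Program (2.1) is convexifiable.

(b) Some chart that is differentiable at $0$ convexifies (2.1).

(c) MSOSC holds.

(d) There are $G_1,\dots,G_n\in\mathbb S^n$ and $\rho>0$ such that

$$H_0+G(a_0)\succ0,\qquad H_i+G(a_i)+\rho\,a_ia_i^T\succ0,\quad i=1,\dots,s.\tag{3.1}$$

If $\mathcal K=\{0\}$, they are also equivalent to convexification by an arbitrary chart.

*Proof.* The implication (a)⟹(b) is trivial, and the last assertion follows from the equivalence and Lemma 3.1.

(b)⟹(c). Put $L:=\nabla\varphi(0)$ and $\widetilde H_i:=H_i+\theta_i''(0)a_ia_i^T$. The Taylor expansion of $\theta_i\circ q_i$ gives

$$F_i(y)=\langle a_i,\varphi(y)\rangle+\tfrac12\langle Ly,\widetilde H_iLy\rangle+o(\|y\|^2).\tag{3.2}$$

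For $\lambda\in\Lambda$ the terms containing $\varphi$ cancel in $\sum_i\lambda_iF_i$. This sum is strongly convex with zero value and gradient at $0$, so it is at least $\frac\sigma2\|y\|^2$. By (3.2), $L$ is therefore nonsingular. Replacing $\varphi$ by $\varphi\circ L^{-1}$ and adjusting $\sigma$, we may assume that $L=I$.

Fix a smooth compactly supported function $\eta\ge0$ with integral $1$. If $Y\in\mathbb S^n_+$ and $F$ is convex on an open ball containing the support of $\eta$, then

$$\int F(y)\langle Y,\nabla^2\eta(y)\rangle\,dy\ge0.$$

For smooth $F$ this follows by integration by parts, and in general by mollification.

Let $X\ne0$ be a matrix multiplier and let $t>0$ be small. Apply the inequality with $Y=X_i$ to $t^{-2}F_i(ty)$ for $i\ge1$, and with $Y=X_0$ to $t^{-2}F_0(ty)-\frac\sigma2\|y\|^2$. Summation yields

$$\sum_{i=0}^s\int t^{-2}F_i(ty)\langle X_i,\nabla^2\eta(y)\rangle\,dy\ \ge\ \sigma\operatorname{tr}X_0.$$

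Now insert (3.2). The terms containing $\varphi$ cancel at every $y$, by (2.3) with $z=\varphi(ty)$. As $t\downarrow0$, the remaining terms converge to $\sum_i\langle\widetilde H_i,X_i\rangle$. This equals $\mathcal H(X)$ because $X_ia_i=0$ for all $i$. Thus $\mathcal H(X)\ge\sigma\operatorname{tr}X_0>0$.

(c)⟹(d). Consider the affine subspace of $(\mathbb S^n)^{s+1}$ formed by the tuples

$$\big(H_0+G(a_0),\ H_1+G(a_1)+\rho_1a_1a_1^T,\ \dots,\ H_s+G(a_s)+\rho_sa_sa_s^T\big)$$

with arbitrary $G_k\in\mathbb S^n$ and $\rho_i\in\mathbb R$. Suppose that it misses the open cone of positive definite tuples. By separation, some nonzero $X\in(\mathbb S^n_+)^{s+1}$ has a nonpositive inner product with every point of the subspace.

Varying the $G_k$ gives the first relation in (2.3). Varying $\rho_i$ gives $\langle a_i,X_ia_i\rangle=0$, and hence the second relation. Setting all parameters to zero gives $\mathcal H(X)\le0$, contrary to (c). So the subspace contains a positive definite tuple, and (3.1) holds with $\rho:=\max\{1,\rho_1,\dots,\rho_s\}$.

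(d)⟹(a). Take

$$\varphi(y):=y+\tfrac12\big(\langle y,G_ky\rangle\big)_{k=1}^n,\qquad\theta_0(t):=t,\qquad\theta_i(t):=t+\tfrac\rho2t^2\quad(i\ge1).\tag{3.3}$$

Then $\varphi$ is a local diffeomorphism, and the Hessians $\nabla^2F_i(0)$ are the matrices in (3.1). All the $F_i$ are therefore strongly convex near $0$. □

Thus quadratic transformations suffice whenever any $C^2$ ones do. Geodesic convexity gives nothing more. Indeed, for a smooth Riemannian metric the covariant Hessian of $\theta_i\circ q_i$ at $0$ is $\widetilde H_i+G(a_i)$, where the $-G_k$ are the matrices of Christoffel symbols. If these Hessians are positive semidefinite, and positive definite for $i=0$, then pairing them with a matrix multiplier gives MSOSC.

Tilt stability depends only on $f=f_0+\delta_\Gamma$, so it is natural to ask when this single function can be convexified. Call the constraints *irredundant* if, for each $i\ge1$, there are points arbitrarily close to $0$ that violate the $i$th constraint and no other. Every system can be made irredundant by deleting constraints one at a time. This does not change $\Gamma$ near $0$ and preserves the standing assumptions.

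**Theorem 3.3. (convexification of the essential objective)** Let the constraints be irredundant. Then $f\circ\varphi$ is strongly convex near $0$ for some $C^2$ diffeomorphism $\varphi$ with $\varphi(0)=0$ if and only if MSOSC holds.

*Proof.* Sufficiency follows from (3.3), where the objective is not rescaled.

For necessity, assume as before that $\nabla\varphi(0)=I$, and put $F_i:=q_i\circ\varphi$. Then $\nabla^2F_i(0)=H_i+G(a_i)$ with $G_k:=\nabla^2\varphi_k(0)$. The set $\Omega:=\varphi^{-1}(\Gamma)$ is convex near $0$ and contains $td$ in its interior for small $t>0$. Hence $\nabla^2F_0(0)\succeq\sigma I$.

Fix $i\ge1$ and take points $y^k\to0$ that violate only the constraint $F_i\le0$. Near $0$, all of $F_1,\dots,F_s$ decrease along $d$ at a rate bounded away from zero. Moving from $y^k$ along $d$, we obtain points $z^k\to0$ with $F_i(z^k)=0$ and $F_j(z^k)<0$ for all other $j\ge1$.

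Around $z^k$ the convex set $\Omega$ coincides with $\{F_i\le0\}$. Therefore $\nabla^2F_i(z^k)$ is positive semidefinite on $\{\nabla F_i(z^k)\}^\perp$. Since $a_i\neq0$, passing to the limit shows that $\nabla^2F_i(0)$ is positive semidefinite on $\{a_i\}^\perp$. By (2.3), every nonzero matrix multiplier now satisfies

$$\mathcal H(X)=\sum_i\langle\nabla^2F_i(0),X_i\rangle\ge\sigma\operatorname{tr}X_0>0.\qquad\square$$

We turn to the comparison with SSOSC. The special role of simplices is familiar from the theory of matrix convex sets [1, 7], and matrix multipliers let us transfer it to NLP.

**Theorem 3.4. (convexifiability versus SSOSC)**

(i) If $\Lambda$ is a simplex, then (2.1) is convexifiable if and only if SSOSC holds.

(ii) If $\Lambda$ is not a simplex and $\operatorname{rank}\{a_1,\dots,a_s\}\le n-2$, then some program with quadratic data and the same gradients $a_0,\dots,a_s$ satisfies SSOSC but is not convexifiable.

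*Proof.* By MFCQ, the cone $\mathcal C:=\{\mu\in\mathbb R^{s+1}_+\mid\sum_i\mu_ia_i=0\}$ is generated by $\{1\}\times\Lambda$.

(i) Let $\lambda^1,\dots,\lambda^m$ be the vertices of $\Lambda$, so that the vectors $(1,\lambda^k)$ form a basis of $\operatorname{span}\mathcal C$. If $X$ is a matrix multiplier, then $(\langle w,X_iw\rangle)_{i=0}^s\in\mathcal C$ for each $w$. The coordinates of this vector in our basis are nonnegative quadratic forms in $w$. Thus

$$X_i=\sum_k\lambda_i^kY_k\quad\text{with}\quad Y_k\in\mathbb S^n_+.$$

The relation $X_ia_i=0$ forces $Y_ka_i=0$ whenever $\lambda^k_i>0$. Spectral decompositions of the $Y_k$ now express $X$ as a sum of elementary multipliers. Hence SSOSC implies MSOSC, and Theorem 3.2 applies.

(ii) Choose a two-dimensional subspace $W$ orthogonal to all the $a_i$. The positive semidefinite matrices with range in $W$ form a three-dimensional circular cone, which is not simplicial. Apply Theorem 2.3 to $\mathcal C$ and this cone, each taken in its linear span.

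We obtain symmetric matrices $X_0,\dots,X_s$ with range in $W$ such that $(\langle w,X_iw\rangle)_i\in\mathcal C$ for all $w$. So $X$ is a matrix multiplier. It is not a sum of elementary ones: the vectors $w$ in such a sum would lie in the range of $X_0$, hence in $W$, and would give a decomposition excluded by Theorem 2.3.

The elementary multipliers with $\|w\|=1$ form a compact subset of the hyperplane $\operatorname{tr}X_0=1$. They therefore generate a closed convex cone. Separating $X$ from this cone gives matrices $H_0,\dots,H_s$ for which $\mathcal H$ is nonnegative on elementary multipliers and $\mathcal H(X)<0$. Add $\varepsilon I$ to $H_0$ with small $\varepsilon>0$. The functions $\langle a_i,x\rangle+\frac12\langle x,H_ix\rangle$ then satisfy SSOSC and violate MSOSC. □

The next result identifies the problem sizes at which the two conditions differ.

**Theorem 3.5. (exact size thresholds)** A nonconvexifiable program with $n$ variables and $s$ active constraints that satisfies MFCQ and SSOSC exists if and only if

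$$n\ge3,\qquad s\ge4,\qquad n+s\ge8.$$

Such a program also satisfying CRCQ exists if and only if $n\ge3$ and $s\ge5$.

*Proof.* Example 4.1 below provides the size $(4,4)$, and Example 4.2 provides the size $(3,5)$ with CRCQ. Larger sizes are obtained by repeating constraints and by adding squares of new variables to the objective. These operations preserve MFCQ, CRCQ, and SSOSC. A matrix multiplier violating MSOSC extends by zeros.

Conversely, assume SSOSC and put $r:=\operatorname{rank}\{a_1,\dots,a_s\}$. The set $\Lambda$ is a simplex if $a_0=0$, if $r=1$, or if $s-r\le1$. By Theorem 3.4(i), all the excluded sizes are settled once we verify MSOSC in the following case: $a_0\ne0$, $r=2$, and either $n\le3$ or CRCQ holds. Here $\langle a_0,d\rangle>0$.

Let $X$ be a matrix multiplier. If some $a_i$ with $i\ge1$ is parallel to $a_0$, then $a_i=-\kappa a_0$ with $\kappa>0$. The tuple having $\kappa X_i$ in position $0$, $X_i$ in position $i$, and zeros elsewhere is a sum of elementary multipliers. Subtracting it from $X$ leaves a matrix multiplier, since (2.4) keeps the zeroth component positive semidefinite. We may thus assume that $X_i=0$ for all such $i$.

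Each remaining $X_i$ with $i\ge1$ annihilates the independent vectors $a_0$ and $a_i$. Together with (2.4), this shows that all components of $X$ have range in

$$U:=\{a_1,\dots,a_s\}^\perp,\qquad\dim U=n-2.$$

If $n\le3$, then $X$ is zero or elementary, and we are done.

Suppose that CRCQ holds, with $a_1,a_2$ independent. Write $a_i=\alpha_ia_1+\beta_ia_2$ for $i=0,\dots,s$. By the rank theorem, each $q_i$ with $i\ge1$ is locally a $C^2$ function of $(q_1,q_2)$. Hence $H_i=\alpha_iH_1+\beta_iH_2$ as quadratic forms on $U$ for $i\ge1$. Since (2.3) gives $\sum_i\alpha_iX_i=\sum_i\beta_iX_i=0$, we get

$$\mathcal H(X)=\langle H_0-\alpha_0H_1-\beta_0H_2,\ X_0\rangle.$$

On $U$, the form $H_0-\alpha_0H_1-\beta_0H_2$ equals $\sum_i\lambda_iH_i$ for any $\lambda\in\Lambda$, and it is positive definite there by SSOSC. Thus $\mathcal H(X)>0$ unless $X=0$. □

Combining Theorem 3.2 with the sufficiency of SSOSC for tilt stability [5, 13], we have under MFCQ

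$$\text{convexifiability}\iff\text{MSOSC}\ \Longrightarrow\ \text{SSOSC}\ \Longrightarrow\ \text{tilt stability}.$$

Example 4.2 shows that neither one-way implication can be reversed, even under CRCQ. Under LICQ the chain collapses, which adds one more equivalent property to [13, Corollary 3.7].

**Corollary 3.6. (tilt stability as hidden convexity under LICQ)** Under LICQ, the origin is a tilt-stable local minimizer of (2.1) if and only if the program is convexifiable.

*Proof.* Tilt stability is equivalent to SSOSC by [14, Theorem 5.2]. Since $\Lambda$ is a singleton, Theorem 3.4(i) applies. □

## 4. ILLUSTRATIVE EXAMPLES AND A TOPOLOGICAL OBSTRUCTION

The first example shows that convexification may require arbitrarily more curvature than SSOSC. It is modeled on the matrix cube problem of Ben-Tal and Nemirovski [4].

**Example 4.1. (a cube of multipliers)** Let $k\ge2$, and let $E_1,\dots,E_k\in\mathbb S^N$ be pairwise anticommuting matrices with $E_j^2=I$. Such matrices exist for every $k$ with a suitable $N$. For $k=N=2$ one can take

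$$E_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad E_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

Consider the following program in $(u,z)\in\mathbb R^N\times\mathbb R^k$:

$$\text{minimize }\ \tfrac c2\|u\|^2+\sum_jz_j\quad\text{subject to}\quad\pm\tfrac12\langle u,E_ju\rangle-z_j\le0,\quad j=1,\dots,k.$$

MFCQ holds, and $\Lambda$ is the cube $\lambda_{j,\pm}=(1\pm t_j)/2$ with $|t_j|\le1$. SSOSC requires $cI+\sum_jt_jE_j\succ0$ on this cube. Since $(\sum_jt_jE_j)^2=\|t\|^2I$, *SSOSC holds if and only if $c>\sqrt k$.*

By (2.3), matrix multipliers satisfy $X_{j,+}+X_{j,-}=X_0$ for each $j$ and have range in the $u$-space. Hence $\mathcal H(X)\ge(c-k)\operatorname{tr}X_0$, with equality for $X_0=I$ and $X_{j,\pm}=(I\mp E_j)/2$ on that space. So *the program is convexifiable if and only if $c>k$.* The choice $k=N=2$, $c=3/2$ gives the size $(4,4)$ in Theorem 3.5.

**Example 4.2. (the largest empty circle)** Let $c_1,\dots,c_s\in\mathbb R^2$ be distinct unit vectors whose convex hull contains $0$ in its interior. Put

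$$h_i(u):=\langle c_i,u\rangle-\tfrac12\|u\|^2=\tfrac12\big(1-\|u-c_i\|^2\big).$$

Locally maximizing the distance from $u$ to the nearest $c_i$ amounts to the program

$$\text{minimize } z\quad\text{subject to}\quad q_i(u,z):=h_i(u)-z\le0,\quad i=1,\dots,s.\tag{4.1}$$

MFCQ holds at the origin. Any three of the gradients $(c_i,-1)$ are independent, so CRCQ holds too. The constraints are irredundant, and $\mathcal K=\{0\}$. The objective therefore grows linearly on $\Gamma$ near $0$, small tilts do not move the minimizer, and the origin is tilt-stable.

If no two of the $c_i$ are antipodal, then every $\lambda\in\Lambda$ has at least three positive components, and SSOSC holds vacuously. If two are antipodal, then SSOSC fails at the multiplier supported on that pair.

Now let the $c_i$ be the vertices of a regular $s$-gon with $s\ge4$. Let $\tau_i$ be $c_i$ rotated by a right angle, regarded as a vector in $\mathbb R^2\times\{0\}$. Put

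$$X_i:=\tau_i\tau_i^T\quad(i\ge1),\qquad X_0:=\sum_{i\ge1}X_i.$$

A cubic form on the unit circle contains only the frequencies $1$ and $3$, so its values at the $c_i$ sum to zero. This gives (2.3), while $\mathcal H(X)=-s$.

For even $s$ we thus have tilt stability without SSOSC. For odd $s\ge5$ we have MFCQ, CRCQ, and SSOSC without convexifiability. By Theorems 3.2 and 3.3, no chart convexifies these programs, and no $C^2$ diffeomorphism makes their essential objective strongly convex.

One might still blame this failure on the smoothness of the scalings or on the requirement of strong convexity. The next theorem removes both. Recall that a function is *quasiconvex* if all its sublevel sets are convex, a property unaffected by any increasing rescaling.

The proof uses the Pappus configuration. Its use as an obstruction to straightening curves is classical [19], and related obstructions to realization by convex sets appear in [11]. The final cancellation of ratios follows a standard proof of Pappus' theorem [18, Chapter 1].

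**Theorem 4.3. (topological obstruction under MFCQ, CRCQ, and SSOSC)** Consider (4.1) with $s=5$ and $c_i=g_i/\|g_i\|$, where

$$g_1=(0,1),\quad g_2=(2,1),\quad g_3=(-2,1),\quad g_4=(1,-1),\quad g_5=(-1,-1).$$

This program satisfies MFCQ, CRCQ, and SSOSC at the origin. However, there is no chart $\varphi$ for which $q_0\circ\varphi,\dots,q_5\circ\varphi$ are all quasiconvex on a ball around $0$.

*Proof.* No two of the $c_i$ are antipodal, and the angles between neighboring ones are at most $\pi/2$. The first assertion thus follows from Example 4.2. Suppose that all the $q_i\circ\varphi$ are quasiconvex on an open ball $V$, and put $\psi:=\varphi^{-1}$.

*Step 1: reduction to the plane.* We have $h_i(v)-h_i(u)=\langle c_i-\frac{u+v}2,\,v-u\rangle$. For $u,v$ near $0$, the midpoint lies in the interior of the convex hull of the $c_i$. Hence

$$h_i(v)\le h_i(u)\ \text{ for all }i\quad\Longrightarrow\quad v=u.\tag{4.2}$$

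Shrink $V$ so that (4.2) applies to the $u$-components of all points of $\varphi(V)$.

Choose $\delta>0$ such that the point with $u=0$, $z=\delta$ lies in $\varphi(V)$, and let $o$ be its image under $\psi$. Then $q_i(\varphi(o))=-\delta$ for $i\ge1$. Take an open disc $D$ around $0$ such that $D\times\{0\}\subset\varphi(V)$ and all $h_i>-\delta$ on $D$.

The set $Z:=\{y\in V\mid q_0(\varphi(y))\le0\}$ is convex, and its closure misses $o$. So there is a linear functional $\ell$ with $\ell(y-o)>0$ on $Z$. Central projection from $o$ defines the continuous mapping

$$\chi(u):=\frac{\psi(u,0)-o}{\ell(\psi(u,0)-o)},\qquad u\in D,$$

into the plane $\{\ell=1\}$. We claim that

$$\chi(w)\in[\chi(u),\chi(v)]\quad\Longrightarrow\quad h_i(w)\le\max\{h_i(u),h_i(v)\}\ \text{ for all }i.\tag{4.3}$$

Indeed, the ray from $o$ through $m:=\psi(w,0)$ meets the segment $[\psi(u,0),\psi(v,0)]$ at some point $y$. Write $\varphi(y)=(u',z')$. Quasiconvexity gives

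$$z'\le0,\qquad q_i(u',z')\le\max\{h_i(u),h_i(v)\}\quad(i\ge1).$$

If $y\in[o,m]$, quasiconvexity also gives $h_i(u')\le h_i(u')-z'\le h_i(w)$ for all $i$. Then $u'=w$ by (4.2), so $z'=0$ and $y=m$. Thus $m\in[o,y]$ in every case, and $h_i(w)\le\max\{-\delta,q_i(u',z')\}$. Since $h_i(w)>-\delta$, this proves (4.3).

*Step 2: orientations preserved by $\chi$.* Call a point of a triple in $D$ *exposed* if some $h_i$ is strictly larger there than at the other two points. By (4.3), if all three points are exposed, then their images are not collinear. The orientation of the images is therefore constant along any continuous path of such triples.

Call a triple of distinct points $u,v,w\in\mathbb R^2$ *admissible with mark $(w,i)$* if the following conditions hold:

- the angles at $u$ and $v$ are less than $\pi/2$, with zero allowed;
- for each $e\in\{u,v\}$ we have $\langle g_i,w\rangle\ge\langle g_i,e\rangle$, and $\|w\|<\|e\|$ in the case of equality.

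For small $\xi>0$, the point $w_\xi:=w+\xi g_i$ projects orthogonally into the segment $[u,v]$, and $\langle g_i,\cdot\rangle$ is larger at $w_\xi$ than anywhere on that segment. Hence $w_\xi$ is off the line $uv$, and the normal $\nu$ to this line pointing toward $w_\xi$ satisfies $\langle g_i,\nu\rangle>0$. Define the *sign* of the triple as the orientation of $(u,v,w_\xi)$. For a noncollinear triple this is its usual orientation.

Deform the triple in three stages. First move $w$ to $w_\xi$. Next move it along $\nu$ until the triangle is acute. Finally, pass through acute triangles to a fixed equilateral triangle, with its vertices in one of two fixed orders according to the sign. The last stage is possible because ordered acute triangles of a given orientation form a path-connected set.

We claim that, after scaling by a sufficiently small $t>0$, all three points remain exposed along this path. Note that

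$$t^{-1}h_j(tu)=\langle c_j,u\rangle-\tfrac t2\|u\|^2.\tag{4.4}$$

At a vertex with angle less than $\pi/2$, the linear forms uniquely maximized there fill an open sector of opening greater than $\pi/2$. This sector contains some $c_j$. In the second stage, the moving point uniquely maximizes $\langle c_i,\cdot\rangle$. By compactness and (4.4), all these vertices are exposed for small $t$, uniformly along the path.

It remains to consider the moving point in the first stage. It is exposed by $h_i$ at the start, by admissibility and (4.4). For small $t$, the value of $h_i$ increases as the point moves along $g_i$. This proves the claim.

Consequently, given finitely many admissible triples, we can fix $t>0$ and orient the target plane so that $u\mapsto\chi(tu)$ sends each of them to a triangle whose orientation equals its sign. Acute triangles are admissible, by the observation on sectors above.

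*Step 3: the Pappus configuration.* Take the nine points

$$\begin{array}{lll}A=(2,2),&B=(2,-2),&C=(-1,0),\\ P_1=(0,2),&P_2=(0,0),&P_3=(0,-2),\\ Q_1=(-2,2),&Q_2=(1,0),&Q_3=(-2,-2).\end{array}$$

The triangle $ABC$ is acute. Each triangle formed by two of $A,B,C$ and one of the other six points is noncollinear and admissible, with the following marks.

| | $P_1$ | $P_2$ | $P_3$ | $Q_1$ | $Q_2$ | $Q_3$ |
|---|---|---|---|---|---|---|
| $AB$ | $(A,2)$ | $(P_2,3)$ | $(B,4)$ | $(A,2)$ | $(Q_2,3)$ | $(B,4)$ |
| $AC$ | $(P_1,1)$ | $(P_2,4)$ | $(C,3)$ | acute | $(Q_2,4)$ | $(C,3)$ |
| $BC$ | $(C,5)$ | $(P_2,1)$ | $(P_3,5)$ | $(C,5)$ | $(Q_2,2)$ | acute |

Denote images under $u\mapsto\chi(tu)$ by primes. By Step 2, the barycentric coordinates $(\alpha,\beta,\gamma)$ of $P_j'$ and $Q_j'$ relative to $A'B'C'$ are nonzero. They have the same signs as those of $P_j$ and $Q_j$ relative to $ABC$. In either plane define

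$$r_A:=|\beta/\gamma|,\qquad r_B:=|\gamma/\alpha|,\qquad r_C:=|\alpha/\beta|,$$

so that $r_Ar_Br_C=1$. In the original plane,

$$6(\alpha,\beta,\gamma)=\big(1+u_1+\tfrac32u_2,\ \ 1+u_1-\tfrac32u_2,\ \ 4-2u_1\big).\tag{4.5}$$

The next table lists nine collinear triples $(E,P,Q)$ with $E\in\{A,B,C\}$. Each satisfies $r_E(P)=r_E(Q)$ and is admissible with its middle point marked.

Shifting the middle point along $g_i$ produces the same orientation as shifting an endpoint along $-g_i$. So the sign of each triple is obtained by slightly shifting $P$ in the direction listed. The last column, computed from (4.5), is the derivative of $\log r_E$ at $P$ in that direction.

| $E,P,Q$ | mark | shift of $P$ | derivative |
|---|---|---|---|
| $A,P_1,Q_1$ | $(P_1,1)$ | $g_1$ | $3/4$ |
| $A,P_2,Q_3$ | $(P_2,4)$ | $g_4$ | $3$ |
| $A,P_3,Q_2$ | $(Q_2,3)$ | $-g_3$ | $15/8$ |
| $B,P_1,Q_2$ | $(Q_2,2)$ | $-g_2$ | $15/8$ |
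| $B,P_2,Q_1$ | $(P_2,5)$ | $g_5$ | $3$ |
| $B,P_3,Q_3$ | $(P_3,1)$ | $g_1$ | $3/4$ |
| $C,P_1,Q_3$ | $(C,3)$ | $-g_3$ | $15/8$ |
| $C,P_2,Q_2$ | $(P_2,1)$ | $g_1$ | $3$ |
| $C,P_3,Q_1$ | $(C,2)$ | $-g_2$ | $15/8$ |

All the derivatives are positive, so in every row the shifted triple satisfies $r_E(P)>r_E(Q)$.

This inequality depends only on the orientation of $(E,P,Q)$ relative to $(A,B,C)$ and on the signs of the barycentric coordinates. For $E=A$, that orientation is the sign of

$$\gamma(P)\gamma(Q)\left(\frac{\beta(P)}{\gamma(P)}-\frac{\beta(Q)}{\gamma(Q)}\right),$$

and the two fractions have the same sign. The cases $E=B,C$ follow by cyclic permutation. All these signs are preserved by Step 2, so

$$r_E(P')>r_E(Q')\quad\text{in all nine rows}.$$

Each $P_j$ and each $Q_j$ occurs exactly once with each of $A,B,C$. Multiplying the nine inequalities and using $r_Ar_Br_C=1$ gives $1>1$. This contradiction completes the proof. □

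By Theorem 3.5, neither the dimension nor the number of constraints in Theorem 4.3 can be lowered while keeping MFCQ, CRCQ, and SSOSC.

## 5. CONCLUDING REMARKS

Under LICQ, tilt stability is strong convexity in suitable coordinates. In the setting of [13], where LICQ is replaced by MFCQ and CRCQ, this explanation fails even under SSOSC, and it can fail for topological reasons. The exact condition for convexifiability is MSOSC. Unlike tilt stability, it is determined under MFCQ alone by the first and second derivatives at the reference point, and the inequalities (3.1) test it without enumerating the vertices of $\Lambda$.

Two questions remain open. First, suppose that $\mathcal K=\{0\}$ and that some chart makes all the data quasiconvex. Must $\mathcal H(X)\ge0$ hold for every matrix multiplier? The proof of Theorem 4.3 uses five special directions and does not cover the regular pentagon. Second, Theorem 3.4 classifies the gradient configurations for which SSOSC always implies convexifiability only when their rank is at most $n-2$. For ranks $n-1$ and $n$ the relations $X_ia_i=0$ come into play, and we have only the sufficient conditions of Theorems 3.4(i) and 3.5.
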